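# The Optimal Rate for Approximating Convex Sets and Functions in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersections of halfspaces and max-affine functions are the standard hypotheses for learning convex sets and convex functions. We determine their approximation error under the Gaussian distribution in high dimension. With $N$ halfspaces, the worst-case error over convex sets in $\mathbb R^n$ is of order $N^{-2/n}$, with constants independent of the dimension, for all $N\le n^{n/10}$. Equivalently, error $\varepsilon$ takes $(\Theta(1)/\varepsilon)^{n/2}$ halfspaces. The same rate holds for approximating Lipschitz convex functions with $N$ affine pieces. This answers a question of De, Nadimpalli and Servedio and identifies the exact exponent of $\varepsilon$. The best published bounds for constant error were $2^{\Omega(\sqrt n)}$ and $\exp(O_\varepsilon(n))$.

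## 1 Introduction

Convex sets can be learned to constant accuracy under the standard Gaussian measure $\gamma$ on $\mathbb R^n$ in time $2^{\tilde O(\sqrt n)}$ (Klivans et al., 2008). The learner returns the sign of a polynomial. In many applications, however, the hypothesis should itself be convex, for instance when it will serve as a constraint in a later optimization. The usual choice is then an intersection of halfspaces, or a maximum of affine functions in the case of regression.

The cost of such a learner depends on how many pieces its hypothesis needs. An *$N$-polytope* is a set $\{x:\langle\theta_i,x\rangle\le b_i,\ i\le N\}$, where $\theta_i=0$ is allowed. Define

$$
\mathrm{Err}_{\rm set}(n,N)=\sup_K\inf_P\gamma(K\triangle P),\qquad 
\mathrm{Err}_p(n,N)=\sup_f\inf_g\|f-g\|_{L^p(\gamma)}.
$$

Here $K$ ranges over convex sets, $P$ over $N$-polytopes, $f$ over 1-Lipschitz convex functions, and $g$ over maxima of $N$ affine functions.

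De et al. (2024) showed that $(n/\varepsilon)^{O(n)}$ halfspaces always achieve error $\varepsilon$, and that $2^{\Omega(\sqrt n)}$ are sometimes needed for constant error. They asked for this gap to be closed. For the Euclidean ball, which is the hard case in classical approximation theory, they showed that $2^{O(\sqrt n)}$ halfspaces suffice.

In this paper we close the gap and determine both errors up to absolute constant factors. Our contributions are as follows.

1. We show that $(C/\varepsilon)^{n/2}$ halfspaces approximate any convex set to error $\varepsilon$. They are sampled at random from a distribution adapted to the set.
2. We construct a perturbed ball that needs $(c/\varepsilon)^{n/2}$ halfspaces, for $n^{-1/5}\le\varepsilon\le c$. Thus a learner that outputs a list of halfspaces needs exponential time, even for constant error.
3. We prove the same two bounds for max-affine approximation in $L^p(\gamma)$, $1\le p\le2$.

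### Related Work

In fixed dimension, the rate $N^{-2/(n-1)}$ goes back to Dudley (1974) and Bronshtein and Ivanov (1975). These bounds concern Hausdorff distance, and converting them to Gaussian error loses a power of $n$. Ludwig et al. (2006) showed for the ball that a polytope allowed to cross the boundary can gain a factor of the dimension in volume error.

De et al. (2026) sparsified suprema of Gaussian processes using shifted linear functions. Nadimpalli (2026) obtained the optimal dimension-free size $\exp(O(\delta^{-2}))$ for error $\delta$ times the Gaussian width. From this, Gorodzha et al. (2026) deduced that $\exp(O_\varepsilon(n))$ halfspaces suffice for every convex set. We know of no published lower bound beyond $2^{\Omega(\sqrt n)}$.

Several of our tools have precedents. Interpolation controlled by a variance inequality for log-concave measures also underlies Nadimpalli (2026). Our sampling step is a variant of the Gumbel-max trick and of the functional representation of Li and El Gamal (2018). Lemma 2 uses the change of variables of Klartag (2006), and Lemma 5 uses the disjoint normal prisms of Nazarov (2003).

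## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\gamma)$ norm, and $H[v]=\langle v,Hv\rangle$. We identify measures with their densities. Expectations are over $x\sim\gamma$ unless indicated otherwise, and $z,z'$ denote standard Gaussian vectors. The letters $c,C$ denote positive absolute constants.

**Log-concave Measures.** Let $X$ have a log-concave density $\mu$ on $\mathbb R^n$. We use two published results:

$$
\operatorname{Var}\log\mu(X)\le n, \tag{1}
$$

$$
\sup\mu\le C^n\det(\operatorname{Cov}X)^{-1/2}. \tag{2}
$$

The first is the varentropy bound of Nguyen and of Wang; see Fradelizi et al. (2016). The second is the functional form of the slicing theorem (Klartag and Lehec, 2025).

We also use two classical inequalities. By Brascamp–Lieb, $\operatorname{Cov}X\preceq tI$ whenever $\mu(x)e^{|x|^2/2t}$ is log-concave. By Blaschke–Santaló, $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le(C/n)^n$ for a convex body with centroid at the origin.

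**Gaussian Processes.** We use Gaussian concentration, the Borell–TIS inequality and the Sudakov–Fernique comparison in their standard forms. Sudakov's minoration states that a set $\Theta$ with $w=\mathbb E\sup_{\theta\in\Theta}\langle\theta,z\rangle$ has a $\rho$-net of size at most $\exp(Cw^2/\rho^2)$. See Ledoux and Talagrand (1991).

**Softmax Functions.** Given finitely many affine functions $\ell_i(x)=\langle\theta_i,x\rangle-b_i$ and a temperature $T>0$, put

$$
\tilde g=T\log\sum_ie^{\ell_i/T},\qquad p_i=e^{(\ell_i-\tilde g)/T},\qquad U_i=-\log p_i,\qquad \pi_i=\mathbb Ep_i .
$$

With $v_{ij}=\theta_i-\theta_j$, we have

$$
\nabla\tilde g=\sum_ip_i\theta_i,\qquad \nabla^2\tilde g=\frac1{2T}\sum_{i,j}p_ip_j\,v_{ij}v_{ij}^\top. \tag{3}
$$

Draw $x\sim\gamma$, and then draw labels $I,J$ independently from $p(x)$. The law of $x$ given $I=i$ is $\mu_i=p_i\gamma/\pi_i$. Its law given $(I,J)=(i,j)$ is $\mu_{ij}\propto p_ip_j\gamma$. Both are log-concave because each $U_i$ is convex.

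## 3 Our Approach

We first describe the approximator and then the hard instance. Complete proofs are in the appendix.

### 3.1 Heating and Sampling

We start from a very fine max-affine approximation and raise its temperature. Doing so with fixed intercepts would add $T$ times an entropy, which is too large an error. We therefore move each intercept so as to cancel the mean of this change under $\mu_i$. Only the fluctuation remains, and (1) bounds it by $O(T\sqrt n)$.

At positive temperature the measures $\mu_i$ are spread out, so a small random sample of the pieces reproduces the softmax.

> **Algorithm 1.** Input: affine functions $\ell_i$, a temperature $T$ and a budget $N$.
> 1. Raise the temperature $t$ from nearly $0$ to $T$, with $db_i/dt=\mathbb E_{\mu_i}U_i$.
> 2. Draw $I_1,\dots,I_N$ independently from the resulting distribution $\pi$.
> 3. Return $\hat g=\max_{k\le N}\,[\ell_{I_k}-T\log(k\pi_{I_k})]$.

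For a convex set, we apply the algorithm to its gauge and dilate a sublevel set by a random factor.

### 3.2 A Hard Convex Set

We perturb $(|x|^2-n)/\sqrt n$ by a Gaussian field of amplitude about $\tau$ and correlation length $\sqrt{n\tau}$. Any approximation with error well below $\tau$ must have a Hessian that correlates with the Hessian $H$ of the field. By (3), the slope differences $v_{ij}$ must then align with $H$.

We rule this out in two cases. Long differences locally point in few directions, by Sudakov's minoration, so they cannot follow $H$. For short differences we use the small number of pieces. It forces most $\mu_{ij}$ to be so wide that $H$ averages out over them.

## 4 Approximation Bounds

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $1\le N\le n^{n/10}$,*

$$
cN^{-2/n}\le \mathrm{Err}_{\rm set}(n,N)\le CN^{-2/n}.
$$

*The same bounds hold for $\mathrm{Err}_p(n,N)$, for every $p\in[1,2]$. The upper bounds hold for all $N\le2^{n^2/2}$.*

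The upper bounds are proved in Appendix A.1 and the lower bounds in Appendices A.2 and A.3.

For $n^{-1/5}\le\varepsilon\le c$, the worst-case number of halfspaces needed for error $\varepsilon$ therefore lies between $(c/\varepsilon)^{n/2}$ and $(C/\varepsilon)^{n/2}$. In particular, it is $2^{\Theta(n)}$ for every sufficiently small constant $\varepsilon$.

## 5 Conclusion

We determined, up to absolute constants, how well $N$ halfspaces or affine pieces approximate convex sets and Lipschitz convex functions in high-dimensional Gaussian space. Our lower bound is proved for $N\le n^{n/10}$. We do not determine the dependence of the error on the dimension for larger $N$, and we have not optimized the constants.

# Appendix

## A Proofs

### A.1 Upper Bounds

Let $B$ be the centered ball of radius $4\sqrt n$. Then $\gamma(B^c)\le e^{-4n}$ and $\operatorname{vol}(B)\le C^n$.

**Lemma 1.** *Let $g$ be a maximum of finitely many affine functions and let $T>0$. There is a softmax $\tilde g$ at temperature $T$, with the same slopes, such that $\|\tilde g-g\|_2\le2T\sqrt n$.*

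*Proof.* Start at a small temperature $t_0>0$ with the intercepts of $g$, and solve $b_i'(t)=\mathbb E_{\mu_i}U_i$. The right side is smooth in $(t,b)$. By Jensen's inequality,

$$0\le\mathbb E_{\mu_i}U_i\le\log(1/\pi_i)\le\mathbb E_\gamma U_i,$$

so it grows at most linearly in $b$. Hence the solution exists on $[t_0,T]$.

The resulting softmax $g_t$ satisfies $\frac{d}{dt}g_t=\sum_ip_i(U_i-\mathbb E_{\mu_i}U_i)$. Also $U_i=-\log\mu_i-|x|^2/2+\text{const}$. Jensen's inequality, (1) and the law of total variance give

$$
\Big\|\frac{d}{dt}g_t\Big\|_2\le\Big(\sum_i\pi_i\operatorname{Var}_{\mu_i}U_i\Big)^{1/2}\le\sqrt n+\sqrt{n/2}.
$$

Integrate over $t$. Since $g_{t_0}\to g$ uniformly as $t_0\to0$, a small enough $t_0$ gives the claim. ∎

**Lemma 2.** *Suppose a softmax at temperature $T$ has slopes in a compact convex set $\Theta$. Then $m(x)=\max_i\mu_i(x)$ satisfies $\int_Bm^2\,dx\le C^n\operatorname{vol}(B+\Theta/T)$.*

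*Proof.* Consider the log-concave probability densities

$$\nu_\phi(x)=\exp\big(\langle\phi,x\rangle-\tilde g(x)/T-|x|^2/2-\Lambda(\phi)\big),$$

where $\Lambda$ normalizes. They have mean $\nabla\Lambda(\phi)$ and covariance $\nabla^2\Lambda(\phi)$, and $\mu_i=\nu_{\theta_i/T}$. Integration by parts gives $\phi\in\nabla\Lambda(\phi)+\Theta/T$. Thus $\Lambda$ grows quadratically and $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^n$.

If $x=\nabla\Lambda(\phi)$, then $\phi$ maximizes $\phi'\mapsto\nu_{\phi'}(x)$. By (2),

$$m(x)^2\le\nu_\phi(x)^2\le C^n/\det\nabla^2\Lambda(\phi).$$

Now change variables from $x$ to $\phi$, noting that $x\in B$ implies $\phi\in B+\Theta/T$. ∎

**Proposition 3.** *Let $f$ be a real-valued supremum of affine functions with slopes in a compact convex set $\Theta$, and let $T>0$. There are a maximum $\hat g$ of at most $C^n\operatorname{vol}(B+\Theta/T)^{1/2}$ affine functions with slopes in $\Theta$, and a set $\mathcal N$, such that*

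$$\gamma(\mathcal N)\le Ce^{-4n},\qquad\|(\hat g-f)\mathbf 1_{\mathcal N^c}\|_2\le CT\sqrt n.$$

*Proof.* Choose a finite maximum $g$ with $\|f-g\|_2\le T\sqrt n$ and run Algorithm 1 on its pieces. Then

$$\hat g-\tilde g=T\log Y,\qquad Y(x)=\max_{k\le N}\rho_{I_k}(x)/k,\qquad\rho_i=\mu_i/\gamma.$$

Fix $x$. Since $\rho_{I_1}(x)$ has mean one,

$$\Pr(Y>s)\le\sum_k\Pr(\rho_{I_1}>sk)\le1/s.$$

If $m(x)\le sN\gamma(x)$, then $\sum_{k\le N}\Pr(\rho_{I_1}>sk)\ge1/s-1$. In that case independence gives $\Pr(Y\le s)\le e^{1-1/s}$.

Take $s=1/(4n)$. The points of $B$ with $m>sN\gamma$ have Gaussian measure at most $(sN)^{-1}\int_Bm$. By Lemma 2 and Cauchy–Schwarz, this is at most $e^{-4n}$ for some $N$ of the stated size.

Let $\mathcal N=\{Y\le s\}$. In expectation over the sample, $\gamma(\mathcal N)\le Ce^{-4n}$ and $\|\mathbf 1_{\mathcal N^c}\log Y\|_2^2\le\log^2(4n)+2\le Cn$. Fix a sample by Markov's inequality and apply Lemma 1. ∎

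**Proof of the upper bounds in Theorem 1.** It suffices, for $2^{-n}\le\varepsilon\le1$, to achieve error $C\varepsilon$ with $(C/\varepsilon)^{n/2}$ pieces.

*Functions.* Apply Proposition 3 with $\Theta$ the unit ball and $T=\varepsilon/\sqrt n$. The number of pieces is at most $(C/\varepsilon)^{n/2}$. The difference $\hat g-f$ is 2-Lipschitz with bounded median, so $\|\hat g-f\|_4\le C$. Hence $\mathcal N$ contributes at most $Ce^{-n}$ to the $L^2$ error.

*Sets.* At a cost of $e^{-4n}$, assume that $K$ is closed and contained in $B$. If $\gamma(K)\le\varepsilon$, use the empty set. Otherwise $\operatorname{vol}(K)\ge\varepsilon(2\pi)^{n/2}\ge1$.

Let $a$ be the centroid of $K$, and put $\Theta=(K-a)^\circ$ and $f(x)=\sup_{\theta\in\Theta}\langle\theta,x-a\rangle$. Then $K=\{f\le1\}$, $B\subseteq32n\Theta$, and $\operatorname{vol}(\Theta)\le(C/n)^n$. Proposition 3 with $T=\varepsilon/n$ gives $\hat g$ with $(C/\varepsilon)^{n/2}$ pieces and $L^2$ error $C\varepsilon/\sqrt n$ outside $\mathcal N$.

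Draw $\alpha$ uniformly from $[1-\frac1{2\sqrt n},1]$. Put $y=a+\alpha(x-a)$ and $P_\alpha=\{x:\hat g(y)\le\alpha\}$. Since $f(y)=\alpha f(x)$, every $x\in K\triangle P_\alpha$ satisfies $|f(y)-\alpha|\le|\hat g(y)-f(y)|$.

Given $\alpha$, the law of $y$ is $N((1-\alpha)a,\alpha^2I)$. Using $-\log\alpha\le(\alpha^{-2}-1)/2$, its density relative to $\gamma$ is at most

$$W(y)=\exp\Big(C\,\frac{(n-|y|^2)_++|\langle y,a\rangle|}{\sqrt n}\Big).$$

The exponent has sub-Gaussian tails, so $\|W\|_2\le C$. Integrating first over $\alpha$,

$$
\mathbb E_\alpha\gamma(K\triangle P_\alpha)\le\mathbb E\Big[W\big(\mathbf 1_{\mathcal N}+4\sqrt n\,|\hat g-f|\mathbf 1_{\mathcal N^c}\big)\Big]\le C\varepsilon.\qquad∎
$$

### A.2 The Hard Instance

We choose absolute constants in the following order: a small $\eta\in(0,1)$, large integers $M_1$ and $M_2$, a large $A$, and finally $n_0$. The constants written $c,C$, with or without subscripts, do not depend on these choices. Given $N\le n^{n/10}$, put

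$$\tau=e^{-A}N^{-2/n},\qquad r=\sqrt{n\tau},\qquad\varepsilon=\eta\tau.$$

Thus $e^{-A}n^{-1/5}\le\tau\le e^{-A}$, and we may take $\tau$ as small as needed in terms of $\eta,M_1,M_2$.

Let $\xi$ be the smooth centered Gaussian field on $\mathbb R^n$ with covariance $e^{-|w-w'|^2/2}$. Its spectral measure is $\gamma$. Hence applying a Fourier multiplier $k$ to $\xi$ gives a field of pointwise variance $\mathbb E_{\omega\sim\gamma}|k(\omega)|^2$.

Write $q_u(w)=\nabla^2\xi(w)[u]$ for unit vectors $u$. Call $w$ *regular* if both of the following hold.

- **(R1)** For all $w'$ and $0\le k\le3$, the multilinear operator norm of $\nabla^k\xi(w')$ is at most $C_1\sqrt n\,(1+|w'-w|)$.
- **(R2)** For all integers $M\ge1$, unit vectors $u$, and $0\preceq\Sigma\preceq I$ with $\operatorname{tr}\Sigma=M$, we have $|\mathbb E_zq_u(w+\Sigma^{1/2}z)|\le C_1\sqrt n/M$.

By Lemma 8, there is $C_1\ge1$ for which each fixed $w$ is regular with probability at least $1-e^{-n}$. Put $\kappa=1/(4C_1)$ and

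$$
Q(x)=\frac{|x|^2-n}{\sqrt n},\qquad f_0(x)=Q(x)+\kappa\tau\xi(x/r),\qquad H(x)=(\nabla^2\xi)(x/r).
$$

Let $G$ be the set of $x$ such that $|x|\le2\sqrt n$ and $x/r$ is regular.

At a regular $w$, the first-order Taylor remainder of $\xi$ is at most $4C_1\sqrt n\,|w'-w|^2$ in absolute value. This follows from (R1) with $k=2$ when $|w'-w|\le1$, and with $k=0,1$ otherwise. Hence the tangent plane of $f_0$ at any point of $G$ lies below $f_0$ everywhere.

Let $f$ be the supremum of these tangent planes. It is convex and 5-Lipschitz, with $f\le f_0$ everywhere and $f=f_0$ on $G$. Our hard sets are $K_t=\{f\le t\}$ for $t\in[1,2]$.

We next define a test function. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put

$$
S_0(x)=\chi(\xi(x/r))H(x),\qquad S=\chi(Q)S_0,\qquad\Psi=\gamma^{-1}\sum_{a,b}\partial_a\partial_b(\gamma S_{ab}).
$$

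Then $\Psi$ is supported in $\Omega=\{|Q|\le1,\ |\xi(x/r)|\le1\}$. For smooth $F$,

$$\mathbb E[F\Psi]=\mathbb E\langle\nabla^2F,S\rangle. \tag{4}$$

Finally, let $d(x)=\sup_{|\alpha-1|\le4/\sqrt n}|\xi(x/(\alpha r))-\xi(x/r)|$.

**Lemma 4.** *Some realization of $\xi$ satisfies all of the following.*

1. *$\gamma(G^c)\le e^{-n/3}$, $\|\xi(\cdot/r)\|_2\le C$, $\mathbb E\|H\|_F^2\le Cn^2$, $\|\operatorname{tr}H\|_2\le Cn$ and $\|d\|_1\le C/r$.*
2. *$\|(|\Psi|-Cn/\tau)_+\|_2\le Cn/\sqrt\tau$.*
3. *$\gamma(\Omega)\ge c$ and $\mathbb E[f_0\Psi]\ge c_1n$.*

*Proof.* We bound the quantities in parts 1 and 2 on average over the field, and then apply Markov's inequality.

For part 1, the mean of $\gamma(G^c)$ is at most $e^{-n}+e^{-n/2}$. The next three bounds follow from the variance formula. Integrating the derivative in $\alpha$ gives $\mathbb E_\xi d(x)\le C|x|/(r\sqrt n)$.

For part 2, fix $x$ with $|Q(x)|\le1$. From $\Psi=\operatorname{div}\operatorname{div}S-2\langle x,\operatorname{div}S\rangle+S[x]-\operatorname{tr}S$ we get

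$$|\Psi|\le|\operatorname{div}\operatorname{div}S_0|+C\big(|\langle x,\operatorname{div}S_0\rangle|+|H[x]|+|\operatorname{tr}H|\big). \tag{5}$$

With derivatives of $\xi$ evaluated at $x/r$,

$$
\begin{aligned}
r\operatorname{div}S_0&=\chi\nabla\Delta\xi+\chi'H\nabla\xi,\\
r^2\operatorname{div}\operatorname{div}S_0&=\chi\Delta^2\xi+2\chi'\langle\nabla\xi,\nabla\Delta\xi\rangle+\chi'\|H\|_F^2+\chi''H[\nabla\xi].
\end{aligned}
$$

The variance of $\langle x,\nabla\Delta\xi\rangle$ is at most $Cn^3$. The variances of $\langle x,H\nabla\xi\rangle$, $H[x]$ and $\operatorname{tr}H$ are at most $Cn^2$, where we use that $H$ and $\nabla\xi$ are independent. So the bracket in (5) has root mean square at most $Cn/\sqrt\tau$.

Next write $\Delta^2\xi=n^2\xi+e_1$ and $\nabla\Delta\xi=-n\nabla\xi+e_2$. The variance formula gives $\mathbb E_\xi e_1^2\le Cn^3$ and $\mathbb E_\xi|e_2|^2\le Cn^2$. If $x/r$ is regular, then

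$$r^2|\operatorname{div}\operatorname{div}S_0|\le Cn^2+|e_1|+C\sqrt n\,|e_2|.$$

After division by $r^2$, the last two terms have root mean square at most $C\sqrt n/\tau\le Cn/\sqrt\tau$. The event that $x/r$ is not regular has probability at most $e^{-n}$. It contributes $o(1)$, since all fourth moments are polynomial in $n$. This proves part 2 in mean square.

For part 3, the entries of $H(x)$ above the diagonal are independent standard Gaussians. Hence the set

$$\Omega_0=\{|Q|\le\tfrac12,\ |\xi(x/r)|\le\tfrac12,\ \|H\|_F^2\ge n^2/2\}$$

has expected measure at least $2c$, and so has measure at least $c$ with probability at least $c$. By Markov's inequality with large constants, some realization in this event also satisfies parts 1 and 2. Since $\nabla^2f_0=2I/\sqrt n+\kappa H/n$, identity (4) gives $\mathbb E[f_0\Psi]\ge c\kappa n/2-C\sqrt n$. ∎

We fix such a realization from now on.

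### A.3 Lower Bounds

Suppose, for a contradiction, that $\gamma(P\triangle K_t)\le\varepsilon$ for some $N$-polytope $P$ and some $t\in[1,2]$. We turn $P$ into a smooth function that correlates with $\Psi$. We then split the correlation into two terms and bound each.

Fix a smooth nondecreasing $\psi$ with $\psi(s)=s$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$.

**Lemma 5.** *There are at most $N+1$ slopes with $|\theta_i|\le n^{1/4}$, a function $g=\max_i\langle\theta_i,\cdot\rangle-b$ with $b=2\sqrt n-t$, and a softmax $\tilde g$ with the same slopes at temperature $T=\varepsilon/\sqrt n$, such that*

$$|\mathbb Eg|+|\mathbb E\tilde g|\le Cn^{1/4},\qquad\mathbb E[\psi(\tilde g)\Psi]\ge c_1n/2.$$

*Proof.* **Passing to the gauge.** The law of $Q$ tends to $N(0,2)$, so $\gamma(K_t)\ge0.7$ and $\gamma(P)>1/2$. Every halfspace defining $P$ therefore contains the origin in its interior. Write $P=\{x:\langle\theta_i,x\rangle\le2\sqrt n\text{ for all }i\}$ with distinct slopes, including $\theta_0=0$. Then $g_1=\max_i\langle\theta_i,\cdot\rangle-b$ satisfies

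$$\{g_1\le s\}=\alpha_sP,\qquad\alpha_s=1+\frac{s-t}{2\sqrt n},\qquad|s|\le5.$$

On the shell $\{|Q|\le2\}$, dilation by $\alpha_s$ changes Gaussian measure by a bounded factor. So, outside a subset of the shell of measure $C\varepsilon$, the condition $g_1(x)\le s$ is equivalent to $f_0(x/\alpha_s)\le t$. On the shell we also have

$$\big|(f_0(x/\alpha_s)-t)-(f_0(x)-s)\big|\le Cn^{-1/2}+\tau d(x).$$

The right side has mean $O(n^{-1/2})=o(\varepsilon)$. Let $\operatorname{clip}$ denote truncation to $[-5,5]$. Integrating over $s$ gives

$$\mathbb E\big[|\operatorname{clip}g_1-\operatorname{clip}f_0|\,\mathbf 1_{|Q|\le2}\big]\le C\varepsilon. \tag{6}$$

Moreover $\gamma(|f_0-Q|\ge1)\le C\tau^2\le C\varepsilon$. Hence $Z=\{|Q|\le2,\ |g_1|\ge4\}$ has measure at most $C\varepsilon$.

**Removing steep pieces.** Let $g_2$ be the maximum of the pieces with $|\theta_i|>n^{1/4}$, and let $g$ be the maximum of the others. For $|s|<4$, let $F_i(s)$ be the part of the $i$-th facet of $\{g_2\le s\}$ lying in $\{|Q|\le1\}$. Consider the prisms

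$$\{x+a\theta_i/|\theta_i|^2:\ x\in F_i(s),\ 8\le a\le9\}.$$

They are disjoint, because $x$ is the nearest point of $\{g_2\le s\}$ to the displaced point $x'$. We have $g_1(x')\ge4$ and

$$0\le|x'|^2-|x|^2=\frac{2a(b+s)+a^2}{|\theta_i|^2}\le40.$$

So the prisms lie in $Z$, and

$$\sum_i|\theta_i|^{-1}\int_{F_i(s)}\gamma\le e^{20}\gamma(Z).$$

Integrating over $s$ by the coarea formula gives $\gamma(|Q|\le1,\ |g_2|<4)\le C\varepsilon$. A point of $\Omega$ with $g\ne g_1$ lies either in this set or in $Z$. Since $\psi(f_0)=f_0$ on $\Omega$, (6) yields $\mathbb E[|\psi(g)-f_0|\mathbf 1_\Omega]\le C\varepsilon$.

**Heating.** By Lemma 1, the same bound holds with a softmax $\tilde g$ in place of $g$. Both functions are $n^{1/4}$-Lipschitz, and each is bounded by 2 in absolute value on a set of measure at least $c$. Concentration then bounds their means.

Finally, part 2 of Lemma 4 gives

$$|\mathbb E[(\psi(\tilde g)-f_0)\Psi]|\le C\varepsilon\,\frac n\tau+C\sqrt\varepsilon\,\frac n{\sqrt\tau}\le C\sqrt\eta\,n.$$

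Choose $\eta$ so that this is at most $c_1n/2$. ∎

Put $D=M_1^4\sqrt\tau$. By (3) and (4),

$$c_1n/2\le\mathbb ER_{\rm long}+\mathbb ER_{\rm short}, \tag{7}$$

where

$$
R_{\rm long}=\frac{\psi'(\tilde g)}{2T}\sum_{|v_{ij}|\ge D}p_ip_j|H[v_{ij}]|+C|H[\nabla\tilde g]|,\qquad
R_{\rm short}=\frac CT\sum_{|v_{ij}|<D}p_ip_j|H[v_{ij}]|.
$$

Both terms are at most $n^2\|H\|_F$. By Cauchy–Schwarz, any set of $x$ of measure at most $n^{-9}$ contributes $o(1)$ to their means.

**Lemma 6.** *$\mathbb ER_{\rm long}\le Cn/M_1+o(n)$.*

*Proof.* Write $M=M_1$, $\sigma^2=M\tau\le1/6$ and $L=\sigma^2\sqrt n$. Let $\Theta^x$ consist of $0$ and the slopes of all affine $\ell\le\tilde g$ with $\ell(x)\ge\tilde g(x)-L$. We first show that, outside a set of measure $n^{-9}$, we have $x\in G$ and

$$|H(x)[v]|\le C\sqrt n\,|v|^2/M\quad\text{for all }v\in\Theta^x-\Theta^x\text{ with }|v|\ge D/2. \tag{8}$$

Put $y^\pm=(1-\sigma^2)x\pm\sigma\sqrt{1-\sigma^2}\,z'$ and $y=y^+$. Then $x=y+\sigma z$, where $z$ is standard Gaussian and independent of $y$. Let $\bar g(y)=\mathbb E_z\tilde g(y+\sigma z)\ge\tilde g(y)$.

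The functions $g,\tilde g,\bar g$ are $n^{1/4}$-Lipschitz, and $L\ge e^{-A}n^{3/10}$. By concentration, with probability at least $1-n^{-10}$,

$$|g(x)|,\ |\tilde g(x)|,\ \bar g(y^+),\ \bar g(y^-)\le L.$$

Also $x,y\in G$ and $|z|\le2\sqrt n$ except with exponentially small probability. For $y$ this holds because its density is at most $e^{\sigma^2n}\gamma$. We work on these events.

Let $\ell$ be an affine function as in the definition of $\Theta^x$. Its slope $\theta$ lies in the convex hull of the $\theta_i$, so $\langle\theta,x\rangle\le g(x)+b\le3\sqrt n$. Hence $\ell((1-\sigma^2)x)\ge-5L$, and

$$\ell(y)=2\ell((1-\sigma^2)x)-\ell(y^-)\ge-11L.$$

Thus $\Theta^x\subseteq\Theta_y\cup\{0\}$, where $\Theta_y$ is the set of slopes of affine $\ell\le\tilde g$ with $\ell(y)\ge-11L$. This set depends only on $y$, and

$$\sigma\,\mathbb E_z\sup_{\theta\in\Theta_y}\langle\theta,z\rangle\le\bar g(y)+11L\le12L.$$

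By Sudakov's minoration, $\Theta_y\cup\{0\}$ has an $M^3\sqrt\tau$-net of size at most $1+e^{Cn/M^5}$. For large $M$, the net has at most $e^{n/(2M^4)}$ pairs.

Condition on $y$ alone and apply part 3 of Lemma 9 at $w=y/r$. A union bound shows that, except with exponentially small probability, $|H(x)[u]|\le C\sqrt n/M$ for all normalized differences $u$ of net points. Every $v$ in (8) has direction within $8/M$ of such a $u$. Since $\|H(x)\|_{\rm op}\le C_1\sqrt n$, this proves (8).

Now fix $x\in G$ satisfying (8). Partition the pairs $(i,j)$ with $|v_{ij}|\ge D$ by direction, using a $1/M$-net of the sphere of size at most $(3M)^n$. Call a class *heavy* if its mass under $p(x)\otimes p(x)$ is at least $e^{-Mn}$. The other classes have total mass at most $e^{-n}$ and contribute $o(1)$.

Condition $p(x)\otimes p(x)$ on a heavy class, and let $q$ be either marginal. Then $\mathrm{KL}(q\|p(x))\le Mn$. Write $\ell_i$ for the pieces of $\tilde g$. The affine function $\sum_iq_i(\ell_i-T\log q_i)$ equals $\tilde g-T\,\mathrm{KL}(q\|p)$. It therefore lies below $\tilde g$ everywhere, and is within $TMn\le L$ of it at $x$. So $\sum_iq_i\theta_i\in\Theta^x$.

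It follows that the conditional mean $v$ of $v_{ij}$ over the class lies in $\Theta^x-\Theta^x$. It has length at least $D/2$, and its direction is within $3/M$ of every direction in the class. By (8), all pairs in heavy classes satisfy $|H[v_{ij}]|\le C\sqrt n\,|v_{ij}|^2/M$.

By (3), their contribution to $\mathbb ER_{\rm long}$ is at most $C\sqrt n/M$ times

$$
\mathbb E[\psi'(\tilde g)\Delta\tilde g]=\mathbb E[\psi(\tilde g)(|x|^2-n)]-\mathbb E[\psi''(\tilde g)|\nabla\tilde g|^2]\le C\sqrt n.
$$

Finally, both $\nabla\tilde g(x)$ and $0$ lie in $\Theta^x$. So (8) gives $|H[\nabla\tilde g]|\le Cn/M+C_1\sqrt n\,D^2$. ∎

**Lemma 7.** *If $A\ge M_2^3+4M_2+3$, then $\mathbb ER_{\rm short}\le CM_1^8n/(\eta M_2)+o(n)$.*

*Proof.* Write $M=M_2$. Let $u_{ij}$ be the direction of $v_{ij}$, or any unit vector if $v_{ij}=0$. Since $D^2/T=M_1^8\sqrt n/\eta$, it suffices to prove

$$\mathbb E\big[\mathbf 1_G(x)\,|H(x)[u_{IJ}]|\big]\le C\sqrt n/M. \tag{9}$$

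We first bound the information carried by the second label. Given $I$, draw $x'\sim\mu_I$ independently of $(x,J)$. Since $\mu_{ij}/\mu_i=p_j/\mathbb E_{\mu_i}p_j$, Jensen's inequality gives

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\mu_{IJ}\|\mu_I)&\le\mathbb E[\log p_J(x)-\log p_J(x')]\\
&=T^{-1}\mathbb E\langle\theta_J-\theta_I,x-x'\rangle\\
&=\mathbb E\langle\nabla U_I(x),x-x'\rangle\\
&=n-\mathbb E\operatorname{tr}\operatorname{Cov}\mu_I\le n.
\end{aligned}
$$

The first equality uses $\mathbb E\log p_I(x)=\mathbb E\log p_I(x')$. The last is integration by parts under $\mu_I$.

With probability at least $1-2/M$, the pair $(I,J)=(i,j)$ therefore satisfies $\mathrm{KL}(\mu_{ij}\|\mu_i)\le Mn$ and $\pi_i\ge1/(2MN)$. The remaining pairs contribute at most $2C_1\sqrt n/M$ to (9).

Fix a pair satisfying both bounds. Since $\mu_i\le1/\pi_i$, the differential entropy of $\mu_{ij}$ is at least

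$$-\log N-2Mn=\tfrac n2(A+\log\tau)-2Mn.$$

The covariance eigenvalues $\lambda_a$ of $\mu_{ij}$ are at most one by Brascamp–Lieb. Gaussians maximize entropy for a given covariance, so

$$\sum_a\log(\lambda_a/\tau)\ge(A-4M-3)n\ge M^3n.$$

Lemma 10 now gives $\Sigma$ with $\operatorname{tr}\Sigma=Mr^2$ and, for large $n$, $\|\Sigma\|_{\rm op}\le r^2/M^3$. It also gives a coupling of $x\sim\mu_{ij}$ with $x''+\Sigma^{1/2}z$ at mean distance at most $Cr/M$. Here $x''\sim\mu_{ij}$ is independent of $z$.

Apply part 1 of Lemma 9 at $x/r$ and part 2 at $x''/r$. When $x''\notin G$, use the bound $C_1\sqrt n$ instead. We obtain

$$\mathbb E_{\mu_{ij}}\big[\mathbf 1_G|H[u_{ij}]|\big]\le C\sqrt n\,\big(1/M+\mu_{ij}(G^c)\big).$$

Since $\mathbb E\mu_{IJ}(G^c)=\gamma(G^c)$, averaging proves (9). ∎

**Proof of the lower bounds in Theorem 1.** Choose $M_1$, and then $M_2$, so that the leading terms in Lemmas 6 and 7 are each at most $c_1n/8$. For large $A$ and $n$ this contradicts (7). Hence every $N$-polytope satisfies

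$$\gamma(P\triangle K_t)>\eta e^{-A}N^{-2/n}\qquad\text{for all }t\in[1,2].$$

If $g$ is any maximum of $N$ affine functions, its sublevel sets are $N$-polytopes. Therefore

$$\|f-g\|_1\ge\int_1^2\gamma(\{g\le t\}\triangle K_t)\,dt\ge\eta e^{-A}N^{-2/n}.$$

Since $f/5$ is convex and 1-Lipschitz, the bound for functions follows. ∎

### A.4 Auxiliary Results

**Lemma 8.** *For a large enough absolute constant $C_1$, each fixed $w$ is regular with probability at least $1-e^{-n}$.*

*Proof.* For (R1), consider the process $\nabla^k\xi(w')(u_1,\dots,u_k)$, indexed by unit vectors $u_j$ and by $|w'-w|\le R$, where $R\ge1$ is an integer. By the variance formula, it has bounded variance, and its $L^2$ increments are at most $C$ times the Euclidean distance between indices. Sudakov–Fernique bounds the expected supremum of its absolute value by $CR\sqrt n$. By Borell–TIS, the supremum exceeds $C_1R\sqrt n$ with probability at most $e^{-4nR}$.

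For (R2), the process $\mathbb E_zq_u(w+\Sigma^{1/2}z)$ has multiplier $-\langle\omega,u\rangle^2e^{-\Sigma[\omega]/2}$. On the convex set $\{0\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma=M\}$ we have

$$\|e^{-\Sigma[\cdot]/2}\|_6=\det(I+6\Sigma)^{-1/12}\le7^{-M/12},\qquad\|(\Sigma-\Sigma')[\cdot]\|_6\le C\|\Sigma-\Sigma'\|_F.$$

The second bound uses $\operatorname{tr}(\Sigma-\Sigma')=0$. By Hölder's inequality, the standard deviation of the process is at most $Ce^{-cM}$. Differentiating along segments, its $L^2$ increments are at most $Ce^{-cM}(|u-u'|+\|\Sigma-\Sigma'\|_F)$.

Compare it with $Ce^{-cM}(\langle z,u\rangle+\langle\Gamma,\Sigma\rangle)$, where $\Gamma$ has independent standard Gaussian entries. Since $\langle\Gamma,\Sigma\rangle\le M\|\Gamma\|_{\rm op}$, the expected supremum is at most $CMe^{-cM}\sqrt n$. By Borell–TIS, (R2) fails for this $M$ with probability at most $e^{-4nM}$. Sum over $k$, $R$ and $M$. ∎

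**Lemma 9.** *Let $w$ be regular, $u$ a unit vector and $M\ge1$ an integer.*

1. *For all $w'$, $|q_u(w)|\le|q_u(w')|+C\sqrt n\,|w-w'|$.*
2. *If $\Sigma\succeq0$, $\operatorname{tr}\Sigma=M$ and $\|\Sigma\|_{\rm op}\le M^{-3}$, then $\mathbb E_z|q_u(w+\Sigma^{1/2}z)|\le C\sqrt n/M$.*
3. *For $n\ge CM^4$,*
$$\Pr\Big(|z|\le2\sqrt n,\ \ |q_u(w+\sqrt{M/n}\,z)|>C\sqrt n/M\Big)\le2e^{-n/M^4}.$$

*Proof.* Part 1 follows from (R1), with $k=3$ if $|w-w'|\le1$ and $k=2$ otherwise.

For part 2, (R2) bounds the mean. The Gaussian Poincaré inequality and (R1) bound the variance by $CnM\|\Sigma\|_{\rm op}\le Cn/M^2$.

For part 3, (R1) shows that the function of $z$ is $CM$-Lipschitz on $\{|z|\le2\sqrt n\}$. Extend it by composing with the projection onto this ball. By part 2 and Markov's inequality, the extension has median at most $C\sqrt n/M$ in absolute value. Gaussian concentration completes the proof. ∎

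**Lemma 10.** *Let $0<\tau\le1$ and $M\ge1$. Let $\mu$ be log-concave, with covariance eigenvalues $\lambda_a\le1$ satisfying $\sum_a\log(\lambda_a/\tau)\ge M^3n$. Then some $\Sigma\succ0$ satisfies*

$$\operatorname{tr}\Sigma=Mn\tau,\qquad\|\Sigma\|_{\rm op}\le\tau\log(e/\tau),\qquad W_2\big(\mu,\ \mu*N(0,\Sigma)\big)\le C\sqrt{n\tau}/M,$$

*where $W_2$ is the quadratic Wasserstein distance.*

*Proof.* Work in an eigenbasis of the covariance. Put

$$L_a=\log_+(\lambda_a/\tau),\qquad\beta=\frac{Mn}{\sum_a(1+L_a)}\le M^{-2},\qquad s_a=\beta\tau(1+L_a),$$

and $\Sigma=\operatorname{diag}(s_a)$. The first two claims are immediate.

Let $X\sim\mu$ and $X'=\Sigma^{-1/2}X$, so that $X'$ has variances $\lambda_a'=\lambda_a/s_a$. Let $\mathcal I(t)$ be the Fisher information matrix of $Y_t=X'+\sqrt t\,z$, and put $V_t=\operatorname{Cov}(X'\mid Y_t)$. The standard Gaussian-channel identities (see Payaró and Palomar, 2009) are

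$$t\,\mathcal I(t)=I-\frac{\mathbb EV_t}t,\qquad\frac d{dt}\mathbb EV_t=\frac{\mathbb EV_t^2}{t^2},\qquad\frac d{dt}h(Y_t)=\frac12\operatorname{tr}\mathcal I(t),$$

where $h$ is differential entropy. By Brascamp–Lieb, $V_t\preceq tI$. Hence $t\,\mathcal I(t)$ is nondecreasing in $t$ and at most $I$.

By (2), $h(X')\ge\frac12\sum_a\log\lambda_a'-Cn$. Also $h(Y_t)\le\frac12\sum_a\log(2\pi e(\lambda_a'+t))$. The third identity therefore gives

$$\sum_a\int_0^\infty\Big(\mathcal I_{aa}(t)-\frac1{\lambda_a'+t}\Big)dt\le Cn.$$

Each integrand is nonnegative by the Cramér–Rao inequality. Keep only the range $1\le t\le\lambda_a'$, on which $\mathcal I_{aa}(t)\ge\mathcal I_{aa}(1)/t$. This yields

$$\sum_a\mathcal I_{aa}(1)\log_+\lambda_a'\le Cn.$$

When $L_a>0$ we have $\lambda_a'\ge e^{L_a}/(1+L_a)$. So $1+L_a\le3+2\log_+\lambda_a'$ for every $a$, and

$$\sum_as_a\mathcal I_{aa}(1)\le C\beta n\tau.$$

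The density $\nu_t$ of $\Sigma^{1/2}Y_t$ solves the continuity equation with velocity $-\frac12\Sigma\nabla\log\nu_t$. This velocity has mean square $\frac14\sum_as_a\mathcal I_{aa}(t)$. For $t\le1$ we have $\mathcal I_{aa}(t)\le\mathcal I_{aa}(1)/t$. The Wasserstein distance is at most the integral of the root mean square velocity (Benamou and Brenier, 2000), so

$$
W_2(\nu_0,\nu_1)\le\int_0^1\frac1{2\sqrt t}\Big(\sum_as_a\mathcal I_{aa}(1)\Big)^{1/2}dt\le\frac{C\sqrt{n\tau}}M.\qquad∎
$$
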